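# Reasoning about Perfect Quality in Hyperproperties with Long-Run Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** HyperLTL with quality, introduced by Graepler, Monmege and Talbot, gives a system a value in $[0,1]$. We combine its propositional and temporal quality operators with a long-run average. Comparing the value with an arbitrary threshold is then known to be undecidable. We prove that one can nevertheless decide whether the value on a finite Kripke structure is exactly $1$, or exactly $0$, for any quantifier prefix. The connectives must be continuous, and the preimages of $0$ and $1$ must be unions of faces of the cube. This holds for minimum, maximum and all multilinear connectives. The result rests on an extension of Büchi's theorem: monadic second-order logic over $(\mathbb N,<)$ remains decidable with the predicates "$X$ has density zero" and "$X$ has lower density zero", provided that they occur positively. Without this proviso it is undecidable.

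## 1 Introduction

Information-flow policies compare several executions of a system. HyperLTL [7] expresses them by placing trace quantifiers in front of an LTL formula. Non-inference, for instance, asks that whatever the public sees could also have been produced without any secret:
$$\forall\pi\,\exists\pi'\quad \mathbf G\,\mathrm{dummy}(\pi')\wedge \mathbf G\,\mathrm{same}(\pi,\pi').$$

One discrepancy is enough to falsify this formula. Graepler, Monmege and Talbot [12] therefore grade hyperproperties in $[0,1]$, following the work of Almagor, Boker and Kupferman on LTL [1]. Quantifiers become suprema and infima, and quality is either *propositional* (connectives such as weighted sums) or *temporal* (discounting). They solve model checking for the first kind of quality. For the second, they solve it for some fragments, and in general under the promise that the value differs from the threshold. When the two kinds are combined, exact model checking is undecidable [1, Theorem 6.6].

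Neither kind of quality measures *how often* a policy is violated, although the rate of a leak is a basic measure of its severity. We add a long-run average operator for this purpose and study the equality case of *perfect quality*: is the value exactly $1$? For non-inference, this asks whether the frequency of discrepancies can be made arbitrarily small. No approximation of the value can confirm this.

We prove the following.

- Perfect quality is decidable for HyperLTL with all three kinds of quality and arbitrary quantifier alternation. The connectives must be continuous, with preimages of $0$ and $1$ that are unions of faces (Theorem 3).
- Monadic second-order logic (MSO) with positive occurrences of "density zero" and "lower density zero" is decidable. A sentence of this logic that holds with arbitrarily small densities also holds with density zero (Theorem 4). Allowing both polarities leads to undecidability (Proposition 5).

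Averaging modalities for LTL were studied by Bouyer, Markey and Matteplackel [5]. For mean-payoff automata, one alternation between infimum and supremum already makes threshold problems undecidable [11]. The closest positive results that we know concern this single alternation. Boker, Henzinger, Mazzocchi and Saraç decide whether a limit-average automaton is constant [4]. On finite words, Colcombet and Daviaud compare distance automata approximately [9], and with Zuleger they compute the polynomial growth exponent of a max-plus automaton [10].

Our use of one polarity and of powerset algebras is modelled on Colcombet's regular cost functions [8]. That theory separates bounded from unbounded costs, whereas we must separate sublinear from linear ones. This calls for a new operation, because an optimal witness may have to use unboundedly many scales and may have cost of order $n/\log n$ (Example 12).

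Section 3 defines the logic and reduces model checking to MSO with densities. Section 4 shows that, on finite words, any number of alternations can be reduced to one, up to a small linear error. Section 5 uses this to build a finite algebra that detects negligible costs. Section 6 returns to infinite words.

## 2 Preliminaries

**Kripke structures.** As in [12], a Kripke structure $\mathcal K$ is a finite graph without deadlocks, with at least one initial state. Each state gives each atomic proposition a rational weight in $[0,1]$. The set $\mathbb T(\mathcal K)$ of its traces is $\omega$-regular.

**Büchi automata.** We use the following classical facts [6]. MSO over $(\mathbb N,<)$ effectively defines the $\omega$-regular languages and is decidable. A nonempty $\omega$-regular language contains an ultimately periodic word. Given finitely many such languages, one can compute a morphism $\mu$ onto a finite semigroup such that membership of $u_0u_1\cdots$ in each of them is an $\omega$-regular property of the sequence $\mu(u_0),\mu(u_1),\dots$

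**Factorisation forests.** Fix a morphism into a finite semigroup. By Simon's theorem [14], every nonempty word has a factorisation tree whose height is bounded in terms of the semigroup alone. Its leaves are the letters. Each inner node is either binary or *idempotent*, meaning that all its children have the same idempotent image.

The *relation* of a word in a nondeterministic finite automaton (NFA) with states $Q$ is the set of pairs of states joined by a run on that word. For an idempotent relation $e$, write $p\sim q$ if $(p,q),(q,p)\in e$. Since $e$ is transitive, we have:

$(*)$ If $(q_{i-1},q_i)\in e$ for all $i$, then $q_{i-1}\sim q_i$ for all but at most $|Q|$ indices $i$.

Indeed, after a step with $q_{i-1}\not\sim q_i$, the state $q_{i-1}$ never recurs.

**Weighted words.** A weighted word over a finite alphabet is a sequence $x=(a_1,p_1)\cdots(a_n,p_n)$ with $n\ge1$ and real weights $p_i\ge0$. Its *mass* is $|x|=\sum p_i$. An *annotation* of $x$ is a word $y$ with $n$ letters over another finite alphabet. The annotated word is written $(x,y)$.

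## 3 Average quality for HyperLTL

### 3.1 Definitions and examples

A *face* of $[0,1]^k$ is obtained by fixing some coordinates, possibly none, to $0$ or $1$. A function $f:[0,1]^k\to[0,1]$ is *facial* if it is continuous and both $f^{-1}(0)$ and $f^{-1}(1)$ are unions of faces, possibly empty. We assume that these faces are given with $f$.

Minimum and maximum are facial. So is every multilinear function, which covers negation, scaling, weighted sums and the probabilistic agreement of [12]. The discontinuous threshold connective of [12] is not facial.

**Definition 1.** The formulas of $\mathrm{HyperLTL}_{\rm avg}$ are
$$\psi::=\exists\pi\,\psi\mid\forall\pi\,\psi\mid\varphi,\qquad
\varphi::=p_\pi\mid f(\varphi,\dots,\varphi)\mid\mathbf X\varphi\mid\varphi\mathbin{\mathbf U}\varphi\mid\varphi\mathbin{\mathbf U_\eta}\varphi\mid\mathbf M\varphi .$$
Here $f$ is facial, and $\eta$ is a strictly decreasing sequence in $[0,1]$ with limit $0$, for which we are told whether $\eta_0=1$.

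Fix an assignment of traces, and write $\varphi[i]$ for the value at position $i$. Atoms give their weight, connectives act pointwise, and $(\mathbf X\varphi)[i]=\varphi[i+1]$. Further,
$$(\varphi_1\mathbin{\mathbf U_\eta}\varphi_2)[i]=\sup_{j\ge i}\min\Big(\eta_{j-i}\,\varphi_2[j],\ \min_{i\le l<j}\eta_{l-i}\,\varphi_1[l]\Big),\qquad
(\mathbf M\varphi)[i]=\limsup_{n}\frac1n\sum_{j<n}\varphi[i+j].$$
The operator $\mathbf U$ is defined like $\mathbf U_\eta$, with all factors equal to $1$. The quantifiers $\exists$ and $\forall$ take the supremum and infimum over $\mathbb T(\mathcal K)$. The value of a closed formula at position $0$ is $[\![\psi]\!]_{\mathcal K}$.

**Example 2.** The formula
$$\forall\pi\,\exists\pi'\quad\mathbf G\,\mathrm{dummy}(\pi')\wedge\neg\mathbf M\neg\mathrm{same}(\pi,\pi')$$
has value $1$ exactly when every public behaviour can be imitated without secrets with an arbitrarily small frequency of errors.

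Unlike in [12], quantifiers cannot be restricted to lassos. Over all Boolean traces, $\exists\pi\,(\mathbf Mp_\pi\wedge\mathbf M\neg p_\pi)$ has value $1$. Over lassos it has value $1/2$.

### 3.2 The model checking problem for perfect quality

**Theorem 3.** Given a finite Kripke structure $\mathcal K$, a closed $\mathrm{HyperLTL}_{\rm avg}$ formula $\psi$ and $b\in\{0,1\}$, it is decidable whether $[\![\psi]\!]_{\mathcal K}=b$.

Moreover, if $\psi=Q_1\pi_1\cdots Q_n\pi_n\,\varphi$ has no discounted operator, then $[\![\psi]\!]_{\mathcal K}=1$ if and only if the Boolean statement $Q_1\pi_1\cdots Q_n\pi_n\,(\varphi[0]=1)$ is true.

We derive this from a result on MSO. For $X\subseteq\mathbb N$, let $\overline d(X)$ and $\underline d(X)$ be the upper and lower limits of $|X\cap[0,n)|/n$. Extend MSO with atoms $\mathsf{Null}(X)$ and $\mathsf{Rare}(X)$. At *tolerance* $\varepsilon\ge0$, they mean $\overline d(X)\le\varepsilon$ and $\underline d(X)\le\varepsilon$ respectively. A formula is *positive* if each of these atoms lies under an even number of negations.

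**Theorem 4.** Let $\chi(C)$ be a positive formula whose only possible free variable is the set $C$. For each $N\ge1$, the statement $\chi(N\mathbb N)$ holds at tolerance $0$ if and only if it holds at every tolerance $\varepsilon>0$. It is decidable whether it holds for all $N$.

In particular, the truth of positive sentences at tolerance $0$ is decidable.

*Proof of Theorem 3 from Theorem 4.* Encode traces by tuples of sets. For each subformula $\varphi$ and each $b\in\{0,1\}$, we build a positive formula $\varphi^b(i)$. It is evaluated with $C=N\mathbb N$ at tolerance $\varepsilon$, and it satisfies the following, uniformly in the traces and in $i$.

(a) For each $\alpha>0$, if $N$ is large enough and $\varepsilon\ge0$ is small enough, then $\varphi^b(i)$ implies $|\varphi[i]-b|\le\alpha$.

(b) For all $N$ and $\varepsilon>0$, there is $\alpha>0$ such that $|\varphi[i]-b|\le\alpha$ implies $\varphi^b(i)$.

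The construction is by induction.

- For an atom, say that its weight is $b$. This works because there are finitely many weights.
- For $f(\varphi_1,\dots,\varphi_k)$, take a disjunction over the faces of $f^{-1}(b)$. A face that fixes coordinates $l$ to values $b_l$ contributes $\bigwedge_l\varphi_l^{b_l}(i)$. Uniform continuity gives (a), and compactness gives (b).
- For $b=1$, translate suprema by $\exists$ and infima by $\forall$. For $b=0$, do the opposite. By uniformity, (a) and (b) are preserved. This handles $\mathbf U$ and the trace quantifiers, and $\mathbf X$ is a shift.
- For $\varphi_1\mathbin{\mathbf U_\eta}\varphi_2$ and $b=1$, take $\varphi_2^1(i)$ if $\eta_0=1$, and false otherwise. This is correct because $\eta_1<1$.
- For $\varphi_1\mathbin{\mathbf U_\eta}\varphi_2$ and $b=0$, consider all $j\ge i$ such that $(i,j]$ contains at most one element of $C$. For each, require $\varphi_2^0(j)$, or $\varphi_1^0(l)$ for some $l\in[i,j)$. The omitted terms are at most $\eta_N$, which gives (a). The retained terms are discounted by factors at least $\eta_{2N}>0$, which gives (b).
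- Let $(\mathbf M\varphi)^0$ be $\exists Z\,(\mathsf{Null}(Z)\wedge\forall j\notin Z\ \varphi^0(j))$, and let $(\mathbf M\varphi)^1$ be $\exists Z\,(\mathsf{Rare}(Z)\wedge\forall j\notin Z\ \varphi^1(j))$. Property (a) is immediate. Property (b) is Markov's inequality, applied to $\varphi$ and to $1-\varphi$.

Thus $[\![\psi]\!]_{\mathcal K}=b$ if and only if $\psi^b(0)$ holds for all $N$ and all $\varepsilon>0$. Theorem 4 decides this.

Without discounting, $C$ does not occur. If the value is $1$, then $\psi^1(0)$ holds at tolerance $0$, and at that tolerance $\varphi^1(0)$ implies $\varphi[0]=1$ by (a). The converse is clear. ∎

**Proposition 5.** Without the positivity restriction, the truth of sentences at tolerance $0$ is undecidable.

*Proof.* MSO with the predicate "the gaps between consecutive elements of $X$ are unbounded" is undecidable [2, 3]. We interpret this logic.

Given $G=\{0=g_0<g_1<\cdots\}$, let $\widehat X=\bigcup_{j\in X}[g_j,g_{j+1})$. Require that $\overline d(\widehat X)>0$ for every infinite $X$. This forces $\liminf g_{j+1}/g_j>1$, since otherwise a sufficiently sparse union of blocks has density zero. Require also that the union of the even blocks and the union of the odd blocks have positive lower density. This forces $\limsup g_{j+1}/g_j<\infty$.

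Both requirements are expressible, and they hold when the block lengths double. Under them, an infinite set $X$ has unbounded gaps exactly when $\underline d(\widehat X)=0$. ∎

The rest of the article proves Theorem 4.

## 4 A normal form on finite words

### 4.1 Definitions

Consider an NFA that accepts all nonempty words and has a real cost $\gamma(t)$ on each transition $t$. A run $t_1\cdots t_n$ on a weighted word costs $\sum p_i\gamma(t_i)$. A *min-automaton* computes the least cost of an accepting run, and a *max-automaton* computes the greatest.

An *alternating function* is obtained from such an automaton by finitely many maximisations and minimisations over annotations. A *max-min function* has the form $\max_y g(x,y)$, where $g$ is a min-automaton.

**Definition 6.** *Nested functions* take values in $\mathbb R\cup\{-\infty\}$ and are generated by two rules.

- For a letter $a$ and a real $\gamma$, the function that sends $(a,p)$ to $\gamma p$ and all other words to $-\infty$ is nested.
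- Let $(F_c)$ be nested functions indexed by finitely many *colours*. Let $R$ be a regular language of colour words, and let $\Phi$ be Lipschitz and positively homogeneous. Then
$$F(x)=\max\Big\{\Phi(v)+\sum_iF_{c_i}(x_i)\ :\ x=x_1\cdots x_l,\ \ c_1\cdots c_l\in R\Big\}$$
is nested, where $v_c=\sum_{c_i=c}|x_i|$. We call the $x_i$ *blocks*.

The *domain* of a nested function is the set where it is finite. It is given by a regular condition on the letters. On its domain, the function is homogeneous and continuous in the weights, and is $O(|x|)$ in absolute value. A finite maximum of nested functions is nested.

A function is *approximable* by a class if, for each $\varepsilon>0$, some member of the class has the same domain and differs from it by at most $\varepsilon|x|$.

**Theorem 7.** Every alternating function is approximable by max-min functions, and also by nested functions.

This theorem is used only to prove our algorithm correct, so we do not track its constants.

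### 4.2 From max-min functions to nested functions

The first step follows the use of factorisation forests in [9].

**Lemma 8.** Every max-min function is approximable by nested functions.

*Proof.* Let $f=\max_yg$. After an affine change, the costs lie in $[0,1]$. Let $M(x,y)$ be the matrix of least costs between states, and let $\otimes$ be the min-plus product. For a set $X$ of annotated words with common relation $e$, and a matrix $C\in[0,1]^e$, put
$$f_{X,C}(x)=\max_{y:(x,y)\in X}\ \min_{(p,q)\in e}\big(M(x,y)_{pq}-|x|C_{pq}\big).$$
Membership in $X$ ignores weights. The value $f_{X,C}(x)$ is the largest $t$ such that some annotation in $X$ gives $M(x,y)\ge|x|C+t$.

Call $X$ *good* if all the $f_{X,C}$ are approximable by nested functions. Single letters are good, and so are finite unions of good sets with a common relation. Fix a large integer $m$. A *grid matrix* is one whose entries are multiples of $1/m$.

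*Concatenation.* Let $X_1,X_2$ be good. Over factorisations $x=x_1x_2$ and grid matrices $C_1,C_2$, maximise
$$\min_{p,q}\big((|x_1|C_1\otimes|x_2|C_2)_{pq}-|x|C_{pq}\big)+f_{X_1,C_1}(x_1)+f_{X_2,C_2}(x_2).$$
The result is at most $f_{X_1X_2,C}(x)$. Rounding down the normalised matrices of an optimal annotation shows that the difference is at most $|x|/m$. Hence $X_1X_2$ is good.

*Iteration.* Let $X$ be good, with idempotent relation $e$. Then $Y=X\cup\dots\cup X^m$ is good. Factor $x$ into blocks $x_i$ carrying grid matrices $C_i$. Group consecutive blocks into $k\le2m+1$ *cells*, each declared single or multiple. Define a matrix $B_j$ on $e$ for each cell.

- A single cell consists of one block $x_i$, and $B_j=|x_i|C_i$.
- For a multiple cell and $p\sim q$, the entry $(B_j)_{pq}$ is the sum, over its blocks, of $|x_i|\min_{p',q'\sim p}(C_i)_{p'q'}$. The other entries in $e$ are $0$.

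Over all these choices, maximise
$$\min_{(p,q)\in e}\big((B_1\otimes\dots\otimes B_k)_{pq}-|x|C_{pq}\big)+\sum_if_{Y,C_i}(x_i).$$
For each $k$ and each list of declarations, this has the form of Definition 6, with colours (cell number, grid matrix). Each $B_j$ is at most the product of the matrices $|x_i|C_i$ in its cell, since a path between equivalent states stays in their class. So the result is at most $f_{X^+,C}(x)$.

Conversely, take an optimal annotation, factored into words of $X$. Form blocks by cutting after every $m$-th factor. Choose the offset so that the factors just before the cuts have total mass at most $|x|/m$. Round down the normalised matrices of the blocks, so that $f_{Y,C_i}(x_i)\ge0$. Group the blocks greedily into cells, where multiple cells have mass at most $|x|/m$.

We turn any path through $B_1\otimes\dots\otimes B_k$ into a run with the same end states, at extra cost $O(|x|/m)$.

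- On a single cell, use a cheapest run between the prescribed states.
- On a multiple cell with inequivalent end states, use any run. By $(*)$ there are at most $|Q|$ such cells.
- On each remaining block, use a cheapest run between two states of the relevant class.

At a cut, the arrival and departure states are now equal or equivalent. By transitivity of $e$, we can match them by rerouting the factor before the cut. If the first or last cell is multiple, we also reroute its outermost factor to get the prescribed end state. The rerouted mass is at most $3|x|/m$. Hence $X^+$ is good.

By Simon's theorem, the set $X_e$ of all annotated words with relation $e$ is good. Finally, $f(x)$ is within $|x|/m$ of the maximum, over $e$ and grid matrices $C$, of
$$f_{X_e,C}(x)+|x|\min\{C_{pq}:(p,q)\in e,\ p\text{ initial},\ q\text{ final}\}.\qquad∎$$

### 4.3 A convexity property of runs

Fix an NFA with states $Q$ and transitions $\mathcal T$. For a run $\rho$ on a word of positive mass, let $\mathrm{fr}(\rho)$ be its vector of transition frequencies, weighted by mass. We use the total variation distance on the simplex of such vectors. For a compact convex subset $K$,
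$$\mathrm{dist}(u,K)=\max_{\theta\in[0,1]^{\mathcal T}}\big(\theta\cdot u-\max_{v\in K}\theta\cdot v\big).\tag{1}$$

We also use the Shapley–Folkman lemma [15]. It says that a point in a sum of convex hulls of subsets of $\mathbb R^d$ can be written with all but $d$ summands in the subsets themselves.

View a word with positive weights and mass $1$ as a partition of $[0,1)$ into half-open segments. Its factors are then intervals.

**Lemma 9.** For each $\varepsilon>0$, there are an annotation alphabet and a map $\kappa$ with the following properties. The map $\kappa$ is computed by a finite automaton that reads the annotated letters of a factor and a run on it, but no weights. It returns one of finitely many nonempty polytopes in the simplex.

Every word with positive weights and mass $1$ has an annotation and a set $E\subseteq[0,1)$ of measure at most $\varepsilon$ such that, for each factor $I\not\subseteq E$ and each run $\rho$ on $I$:

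(a) $\mathrm{fr}(\rho)$ is within $\varepsilon$ of $\kappa(I,\rho)$;

(b) each point of $\kappa(I,\rho)$ is within $\varepsilon$ of $\mathrm{fr}(\rho')$, for some run $\rho'$ on $I$ with the same end states as $\rho$.

*Proof.* Let $m$ be large. The constants in $O(1/m)$ depend only on the NFA. "Bounded" means bounded in terms of the NFA and $m$. Fix a finite family of polytopes that approximates every nonempty convex subset of the simplex within Hausdorff distance $1/m$.

*Step 1: stopping intervals.* Take a Simon tree for the relations of the NFA, and write $e_X$ for the relation of a node $X$. For a depth $\ell$ and a state $q$, let $Z_{\ell,q}$ consist of the labellings of all letters by transitions that satisfy one condition. On each idempotent node $X$ of depth $\ell$ with $(q,q)\in e_X$, the labelling is a run whose states at the boundaries of the children are equivalent to $q$. This set is nonempty.

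For a real interval $D$, let $K_{\ell,q}(D)$ be the convex hull of the frequency vectors on $D$ of the members of $Z_{\ell,q}$. Let $H(D)\in[0,1]^r$ list the maxima of $\theta\cdot v$ over $v\in K_{\ell,q}(D)$, for all $\ell$, $q$ and $\theta\in\{0,1/m,\dots,1\}^{\mathcal T}$. The dimension $r$ is bounded.

We now use the standard stopping-time argument for martingales. Consider the dyadic intervals down to a bottom level, whose length is less than the least weight divided by $m^2$. The interval $[0,1)$ is *stopping*. If a stopping interval $S$ is not at the bottom level, its *successors* are the maximal dyadic $D\subsetneq S$ that are at the bottom level or satisfy $\|H(D)-H(S)\|_\infty>1/m$. These are stopping too.

The successors partition $S$, and $\sum_D|D|H(D)\ge|S|H(S)\ge0$ in every coordinate. Therefore
$$\sum_D|D|\,\|H(D)-H(S)\|_2^2\le\sum_D|D|\,\|H(D)\|_2^2-|S|\,\|H(S)\|_2^2 .$$
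Summed over $S$, the right side telescopes to at most $r$. So the stopping intervals have total length at most $2+rm^2$.

Let $\mathcal F$ consist of the stopping intervals and the nodes of the Simon tree. Their total length is at most a bounded number $c$.

*Step 2: the exceptional set.* Put $b=cm$. Let $E_1$ be the set of points within $|B|/b$ of an endpoint of some $B\in\mathcal F$. It has measure at most $4/m$.

Let $B^*$ extend $B$ by $m^2|B|$ on each side, within $[0,1)$. Let $E_2$ be the set of points lying in more than $k=\lceil(2m^2+1)cm\rceil$ of the intervals $B^*$. It has measure at most $1/m$. Set $E=E_1\cup E_2$.

*Keep* $B$ if $B^*\not\subseteq E_2$. A point lies in at most $2k$ kept intervals $B^*$, because each of them reaches the nearest part of the complement of $E_2$ on its left or on its right. So these intervals can be placed on $2k$ tracks of disjoint intervals. A kept stopping interval has at most $k$ ancestors.

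*Step 3: the annotation.* To record a factor, flag its first and last letters and copy its label onto all its letters. We record the following.

- The nodes of the Simon tree, with their relations.
- For each kept stopping interval $S$, the factor formed by the letters contained in $S$. Its label gives the number of ancestors of $S$ and polytopes approximating all the $K_{\ell,q}(S)$.
- For each kept $B$, the factor formed by the letters contained in $B^*$, cut into boundedly many *cells*. Each cell is one letter or has length at most $|B|/(bm)$. We record the ratios of the cell lengths to $|B|$, with total rounding error at most $1/(bm)$. For each cell with several letters and each pair in its relation, we also record a polytope approximating the convex hull of the frequencies of the corresponding runs.

This requires only a bounded alphabet.

*Step 4: the map $\kappa$.* We apply the first applicable rule below. On inputs where none makes sense, $\kappa$ is arbitrary.

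**Rule 1.** If $I$ is one letter, return $\{\mathrm{fr}(\rho)\}$.

**Rule 2.** Suppose that $I$ lies in a kept $B^*$ and that the cells contained in $I$ have total recorded ratio at least $1/(2b)$. Use the first track on which this happens. For a one-letter cell, take the transition used by $\rho$. For any other cell contained in $I$, take the polytope recorded for the states in which $\rho$ enters and leaves it. Return the Minkowski average of these sets, weighted by the recorded ratios.

These cells cover all but a fraction $O(1/m)$ of $I$, which gives (a) with error $O(1/m)$. Each cell with several letters is a fraction $O(1/m)$ of $I$, so Shapley–Folkman gives (b) with error $O(1/m)$.

Now suppose that $I\not\subseteq E$ and that neither rule applies. Then:

$(**)$ Every $B\in\mathcal F$ that meets $I$ without containing it has $|B|\le|I|/m^2$.

Otherwise $I\subseteq B^*$, so $B$ is kept. Also $|I|>|B|/b$, because $I\not\subseteq E_1$. Rule 2 would then apply.

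**Rule 3.** Let $X$ be the lowest node containing $I$, and let $\ell$ be its depth. Let $S$ be the smallest stopping interval containing $I$. It is kept. By $(**)$, the children of $X$ that meet $I$ have length at most $|I|/m^2$, so $X$ is idempotent.

Let $q_0,\dots,q_t$ be the states of $\rho$ at the boundaries of the children of $X$ contained in $I$. Let $J$ be the set of those $q_i$ with $(q_i,q_i)\in e_X$. It is nonempty by $(*)$. Return the convex hull of the recorded approximations of $K_{\ell,q}(S)$ for $q\in J$.

To verify this rule, take all dyadic intervals $D\subseteq I$ whose length lies in $(|I|/(2m),|I|/m]$. They have equal length and cover all but a fraction $2/m$ of $I$. By $(**)$, none lies in a successor of $S$. Hence $\|H(D)-H(S)\|_\infty\le1/m$, and by (1) the sets $K_{\ell,q}(D)$ and $K_{\ell,q}(S)$ are within Hausdorff distance $2/m$. The *core* of $D$ is the union of the children of $X$ contained in $D$. It misses a fraction $O(1/m)$ of $D$.

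For (a), use $(*)$. On all but $|Q|$ cores, the boundary states of $\rho$ are all equivalent to one $q\in J$. On such a core, $\rho$ extends by loops to a member of $Z_{\ell,q}$. So its frequency on $D$ is within $O(1/m)$ of $\kappa(I,\rho)$. Averaging over $D$ gives (a).

For (b), take a convex combination $v=\sum_{q\in J}\lambda_qv_q$ of points of the recorded polytopes. Order $J$ by first occurrence. In this order, allot consecutive intervals $D$ to the states $q$, in proportions $\lambda_q+O(1/m)$. By Shapley–Folkman, we can choose $z_D\in Z_{\ell,q}$ for each $D$ allotted to $q$, so that the average of their frequencies on the intervals $D$ is within $O(1/m)$ of $v$.

Define $\rho'$ as follows. It agrees with $\rho$ before $q_0$ and after $q_t$. It agrees with $z_D$ on the core of $D$, except on the first and last child of that core. Each remaining stretch is a nonempty product of children, and its prescribed end states are related by $e_X$. So it can be filled by a run. These stretches form a fraction $O(1/m)$ of $I$, which gives (b). ∎

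### 4.4 Complementing nested functions

**Lemma 10.** If $F$ is nested and everywhere finite, then $-F$ is approximable by max-min functions.

*Proof.* By continuity and homogeneity, it suffices to consider words with positive weights and mass $1$. For a partial function $u$ on factors, let $\langle u\rangle$ be the maximum of $\sum_ju(I_j)$ over families of disjoint factors in its domain, including the empty family. This quantity is subadditive in $u$.

We prove by induction that, for every nested $F$ and every $\varepsilon>0$, there are:

- an annotation alphabet;
- a function $\widehat F$ with the same domain as $F$, such that $\widehat F(I)/|I|$ takes finitely many values and is computed by a finite automaton from the annotated letters of $I$;
- a max-automaton $\Pi$ on annotated words.

They satisfy two conditions:

(i) for every annotation, $\langle F-\widehat F\rangle\le\Pi$;

(ii) every word has an annotation with $\Pi\le\varepsilon$ and $\langle\widehat F-F\rangle\le\varepsilon$.

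For an everywhere finite $F$, the function $\min_y(\widehat F+\Pi)$ is then within $2\varepsilon$ of $F$. Its negative is a max-min function, as required.

For a basic function, take $\widehat F=F$ and $\Pi=0$.

For the inductive step, take $\widehat F_c$ and $\Pi_c$ with a small precision $\varepsilon'$, on separate tracks. Define $G$ like $F$, using $\widehat F_c$ in place of $F_c$. The blocks of disjoint factors are disjoint, so
$$\langle F-G\rangle\le\sum_c\langle F_c-\widehat F_c\rangle,\qquad\langle G-F\rangle\le\sum_c\langle\widehat F_c-F_c\rangle .$$

An NFA can guess and check the factorisation, the colours and the value $\widehat F_c(x_i)/|x_i|$ of each block. Thus
$$G(I)=|I|\max_\rho\Psi(\mathrm{fr}(\rho)),$$
where $\rho$ ranges over its accepting runs and $\Psi$ has some Lipschitz constant $\Lambda\ge1$. Apply Lemma 9 to this NFA with precision $\varepsilon'/\Lambda$, on a further track. Put
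$$\widehat F(I)=|I|\max_\rho\max_{v\in\kappa(I,\rho)}\Psi(v),\qquad
d(I)=|I|\max_\rho\mathrm{dist}\big(\mathrm{fr}(\rho),\kappa(I,\rho)\big),$$
and let $\Pi=\sum_c\Pi_c+\Lambda\langle d\rangle$.

On the simplex, the distance to a polytope is a maximum of finitely many linear forms. So a max-automaton computes $\langle d\rangle$: it guesses disjoint factors and, on each of them, a run, the value of $\kappa$ and a linear form. Sums of max-automata are max-automata, so $\Pi$ is one.

We always have $G-\widehat F\le\Lambda d$, which gives (i). For (ii), choose the annotations given by induction and then the one given by Lemma 9. Both $\Lambda d(I)$ and $\widehat F(I)-G(I)$ are at most $\varepsilon'|I|$ when $I\not\subseteq E$, and at most $\Lambda|I|$ otherwise. Hence $\Lambda\langle d\rangle$ and $\langle\widehat F-G\rangle$ are at most $2\varepsilon'$. This gives (ii) when $\varepsilon'$ is small enough. ∎

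*Proof of Theorem 7.* The functions approximable by max-min functions include the min-automata and are closed under $\max_y$. By Lemmas 8 and 10, they are closed under negation. So they include all alternating functions. Lemma 8 gives the second assertion. ∎

## 5 A finite algebra for negligible costs

### 5.1 Definitions and examples

Fix a finite semigroup $V$ and an integer $r$. Let $S_0=V\times\{0,1\}^r$, where the bits are multiplied by disjunction. Let $S_{j+1}$ be the semigroup of nonempty subsets of $S_j$, with the elementwise product. Each level $j\ge1$ belongs either to Eve, who wants low costs, or to Adam.

The *shadow* map $\nu$ resets all bits to $0$, acting elementwise at higher levels. It is a morphism, and $\nu\circ\nu=\nu$. For a weighted word $x$ over $S_j$, let $\nu(x)$ be the shadow of the product of its letters.

At level $0$, let $\mathrm{cost}_c(x)$ be the total weight of the letters whose $c$-th bit is $1$. At higher levels, a *selection* $x'\in x$ replaces each letter by one of its elements and keeps the weights.

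**Definition 11.** For weighted words over the same level, $x\preceq_\varepsilon y$ means that $\nu(x)=\nu(y)$ and that:

- at level $0$, $\mathrm{cost}_c(x)\le\mathrm{cost}_c(y)+\varepsilon$ for all $c$;
- at a level of Eve, every $y'\in y$ has some $x'\in x$ with $x'\preceq_\varepsilon y'$;
- at a level of Adam, every $x'\in x$ has some $y'\in y$ with $x'\preceq_\varepsilon y'$.

Write $\preceq$ for $\preceq_0$, and $\equiv$ for the associated equivalence.

Inequalities can be scaled. They can also be chained and concatenated, with the errors adding up. Moreover,
$$(s,p)\preceq_{\max(0,p-q)}(s,q),\qquad
(st,\min(p,q))\preceq(s,p)(t,q)\preceq(st,p+q),\qquad
(s,0)\equiv(\nu(s),p).$$
All these facts are immediate at level $0$. They pass to the next level because products and shadows are elementwise. They imply
$$(s,0)(t,p)\equiv(\nu(s)t,p),\qquad(t,p)(s,0)\equiv(t\nu(s),p).$$

To *erase* a factor $z$ is to set its weights to $0$. The result is equivalent to $(\nu(z),0)$, and $(\nu(z),0)\preceq z\preceq_{|z|}(\nu(z),0)$.

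An element $s$ is *neutral* if $\nu(s)s=s\nu(s)=s$. Its shadow is then idempotent. Conversely, if $\iota=\nu(t)$ is idempotent, then $\iota t\iota$ is neutral.

Let $\max(x)$ be the largest weight in $x$, and put
$$\mathrm{pair}(x)=\max_{i_1<i_2<\dots<i_{2l}}\ \sum_{j=1}^{l}\min(p_{i_{2j-1}},p_{i_{2j}}),$$
where $l\ge0$ is arbitrary. Note that $\mathrm{pair}(xy)\ge\mathrm{pair}(x)+\mathrm{pair}(y)$. A word is *$\delta$-scattered* if both $\max(x)$ and $\mathrm{pair}(x)$ are at most $\delta|x|$.

**Example 12.** Suppose Eve must divide a mass into pieces while keeping both $\max$ and $\mathrm{pair}$ small. Many equal pieces fail, since $\mathrm{pair}$ is then about half of the mass.

She succeeds with a *ruler*. For $1\le i<2^L$, let $p_i=2^{v(i)}/(L2^{L-1})$, where $v$ is the $2$-adic valuation. The mass is $1$, and the largest weight is $1/L$. For $i<i'$ we have $\min(2^{v(i)},2^{v(i')})\le i'-i$. So the ruler is $(2/L)$-scattered.

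Many scales are necessary. If the pieces are positive integers with sum $n$, some dyadic range of sizes carries mass at least $n/(1+\log_2n)$. One of the two quantities is then $\Omega(n/\log n)$.

The next proposition is the core of the algorithm. It summarises a scattered repetition of a letter by one computable letter. It also says that no other weighting with small weights is essentially better for Eve.

**Proposition 13.** For each level and each neutral $s$ at that level, one can compute an element $s^\flat$ with $\nu(s^\flat)=\nu(s)$ and the following properties. In both, $x$ ranges over the words $(s,p_1)\cdots(s,p_n)$ of mass $1$.

(L) There is $\gamma>0$ such that $\max(x)\le\gamma$ implies $(s^\flat,\gamma)\preceq x$.

(U) For each $\varepsilon>0$ there is $\delta>0$ such that every $\delta$-scattered $x$ satisfies $x\preceq_\varepsilon(s^\flat,1)$.

The proof is by induction on the level. At level $0$, take $s^\flat=s$.

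Assume the proposition for $S=S_j$, with a common constant $\gamma\le1$. Let $A\subseteq S$ be a neutral element of $S_{j+1}$, and put $A_0=\nu(A)$. Then $A_0A_0=A_0$ and $A_0A=AA_0=A$. We treat the two possible owners of level $j+1$ in turn.

### 5.2 The levels of Eve

Let $A^\flat$ be the least set $T\subseteq S$ such that:

- $s^\flat\in T$ for every neutral $s\in A\cup T$;
- $A_0T\cup TA_0\subseteq T$.

This set is computable, and $\nu(T)\subseteq A_0$.

*Proof of (L).* Take a weighted word over $A$ and a Simon tree for its shadows. We show by induction on $h$ that there are constants $\gamma_h,\delta_h>0$ with the following property. Every node $z$ of height at most $h$ satisfies $(t,\gamma_h|z|)\preceq z$ for some $t\in A\cup T$. If $\max(z)<\delta_h|z|$, we can take $t\in T$.

For leaves, take $\gamma_0=\delta_0=1$. For an inner node $z$, put $\theta=\gamma/(4|S|)$.

If some child has mass at least $\theta|z|$, erase the others and apply the induction hypothesis to that child. This multiplies its element $t$ by elements of $A_0$, and multiplies both constants by $\theta$.

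Otherwise $z$ is an idempotent node, whose children $z_i$ have a common shadow $\iota$. Induction gives an element $t_i$ for each child, and $\nu(t_i)=\iota$. By the pigeonhole principle, there is a set $J$ of indices of the same parity, excluding the first and last, on which $t_i$ has a constant value $t$ and which carries mass at least $|z|/(4|S|)$. Erase all other children. With the neutral element $s=\iota t\iota\in A\cup T$, we get
$$\prod_{i\in J}(s,\gamma_h|z_i|)\preceq z .$$
Each weight on the left is at most a fraction $\gamma$ of the total. Property (L) for $s$ now gives $(s^\flat,\gamma_h\theta|z|)\preceq z$, with $s^\flat\in T$. This completes the induction.

The height is bounded. So every word over $A$ of mass $1$ with small enough weights lies above $(t,\gamma')$ for some $t\in T$, where $\gamma'>0$ is fixed. Every element of $A_0$ is the shadow of such a word, so $\nu(T)=A_0$. This proves (L). ∎

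*Proof of (U).* We show, by induction on the generation of $t\in T$, that for each $\varepsilon>0$ every sufficiently scattered $x$ has a selection $x'\preceq_\varepsilon(t,1)$.

- If $t=s^\flat$ with $s\in A$, select $s$ everywhere and use (U) for $s$.
- If $t=at'$ with $a\in A_0$, take a selection for $t'$ and multiply its first letter on the left by $a$. This is still a selection, since $A_0A=A$. The case $t=t'a$ is symmetric.
- If $t=s^\flat$ with $s\in T$, first fix a ruler with $L$ large. A sufficiently scattered $x$ can be cut into factors whose masses are arbitrarily close to the weights of this ruler, and each factor is then as scattered as we wish. Apply the induction hypothesis for $s$ to each factor, and then apply (U) for $s$ to the resulting word. ∎

### 5.3 The levels of Adam

Let $A^\flat$ be the least subsemigroup $D\subseteq S$ such that:

- $A_0\subseteq D$;
- $s^\flat\in D$ for every neutral $s\in DAD$.

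This set is computable, and $\nu(D)=A_0$. To prove (L), we need a covering lemma.

**Lemma 14.** For each $\beta\in(0,1)$ there is $c>0$ with the following property. Every word of mass $1$ with weights at most $c$ has disjoint factors $u_j(a_j,p_j)v_j$ such that $\sum_jp_j\ge c$, and such that each $w\in\{u_j,v_j\}$ satisfies $|w|\ge p_j>0$ and $\max(w)\le\beta|w|$.

*Proof.* Lay the letters out on $[0,1]$. Put $R=2/\beta$ and $c=1/(8R+20)$. The *window* of a letter of weight $p>0$ extends it on each side by the fewest letters having mass at least $Rp$. Call the letter *dominant* if its window exists and contains no weight above $2p$. Such a window has the required form.

A letter of weight $p>0$ that is not dominant is within distance $Rp$ of an end, or of a letter more than twice as heavy. In the latter case, move to that letter and repeat. We stop at a letter of some weight $q$ that is dominant or is within $Rq$ of an end. The earlier weights sum to less than $q$, so the whole starting letter is within $(R+1)q$ of the final one.

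Consequently, the closed neighbourhoods of radius $(R+2)q$ around the dominant letters, where $q$ is the weight of the letter, cover all of $[0,1]$ except for measure at most $4(R+1)c\le1/2$. A finite family of intervals has a disjoint subfamily covering at least half of its union. Each neighbourhood has length $(2R+5)q$ and contains the corresponding window. So the weights $q$ in this subfamily sum to at least $c$. ∎

*Proof of (L).* We show, by induction on the generation of $d\in D$, that there is $\gam>0$, written $\gamma_d$, such that every $x$ with $\max(x)\le\gamma_d$ has a selection $x'$ with $(d,\gamma_d)\preceq x'$.

If $d\in A_0$, take any selection with shadow $d$. One exists because $A_0^n=A_0$. If $d=d_1d_2$, cut $x$ into two factors of mass at least $1/3$ and use the induction hypothesis on each.

Finally, let $d=s^\flat$ with $s=d_1ad_2$. Apply Lemma 14 with $\beta\le\min(\gamma_{d_1},\gamma_{d_2})$. Use the selections for $d_1$ on the factors $u_j$ and for $d_2$ on the factors $v_j$, and select $a$ in between. The $j$-th factor then lies above $(s,\beta p_j)$. On each leftover stretch, choose a selection with shadow $\nu(s)$ and erase it. By neutrality,
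$$\prod_j(s,\beta p_j)\preceq x' .$$
The left side has mass at least $\beta c$, and each of its weights is at most a fraction $\max(x)/c$ of that mass. Property (L) for $s$ concludes the argument. ∎

Property (U) is harder, because Adam may mix the letters of $A$ differently at every scale. Theorem 7 will let us rearrange his selection so that only repetitions of a single block remain.

Put $D'=D\cup DAD$. This set contains $A$ and is stable under multiplication by $D$ on either side. A word $x$ over $A$ of mass $1$ is *$\zeta$-below* a set $U\subseteq S$ if $x\preceq_\zeta(u,1)$ for some $u\in U$. For a nested function $F$ over the alphabet $A$, define
$$F^*(U)=\lim_{\zeta\to0^+}\ \sup\{F(x):x\text{ is }\zeta\text{-below }U\}\ \in\mathbb R\cup\{-\infty\}.$$

**Lemma 15.** Let $x_n$ be words of mass $1$ in the domain of $F$, with $\mathrm{pair}(x_n)\to0$. Then $\limsup F(x_n)\le F^*(D')$. If also $\max(x_n)\to0$, then $\limsup F(x_n)\le F^*(D)$.

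*Proof.* We use induction on $F$. For a basic function, $x_n$ is one letter of $A\subseteq D'$, and the second hypothesis cannot hold.

For the inductive step, we may assume that $F(x_n)$ converges. Fix $\varepsilon>0$ and an optimal factorisation of each $x_n$. For a parameter $\delta>0$, consider the blocks $z$ of positive mass with $\mathrm{pair}(z)\le\delta|z|$. Call such a block *smooth* if $\max(z)\le\delta|z|$, and *spiked* otherwise. By induction, we can choose $\delta$ so that every block $z$ of colour $c$ satisfies
$$F_c(z)\le(F_c^*(D)+\varepsilon)|z|\ \text{ if it is smooth},\qquad
F_c(z)\le(F_c^*(D')+\varepsilon)|z|\ \text{ if it is spiked}.$$
The other blocks have total mass at most $\mathrm{pair}(x_n)/\delta$, which tends to $0$.

Pass to a subsequence on which the total masses of the smooth and of the spiked blocks of colour $c$ converge, to $\lambda_c$ and $\mu_c$ respectively. These limits sum to $1$. Omitting terms with coefficient $0$, we get
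$$\lim F(x_n)\le\Phi(\lambda+\mu)+\sum_c\lambda_cF_c^*(D)+\sum_c\mu_cF_c^*(D')+\varepsilon.\tag{2}$$

Fix a deterministic automaton for the language $R$ of colour words. A colour is *frequent* if it occurs more often than this automaton has states. We may assume that the set of frequent colours does not depend on $n$.

If $\mu_c>0$ and $c$ is not frequent, then for large $n$ some block of colour $c$ contains a letter whose weight is bounded away from $0$. Since $\mathrm{pair}(x_n)\to0$, there is at most one such *exceptional* colour. If $\max(x_n)\to0$, there is none.

Now fix one large $n$ and erase all of $x_n$, keeping its coloured factorisation. Given $\zeta>0$, we put mass back as follows. A *witness for $(c,U)$* is a word $z$ that is $\zeta$-below $U$ and satisfies $F_c(z)\ge F_c^*(U)-\zeta$.

- If $\lambda_c>0$, replace one formerly smooth block of colour $c$ by a witness for $(c,D)$, scaled to mass $\lambda_c$.
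- If $c$ is exceptional, replace one formerly spiked block of colour $c$ by a witness for $(c,D')$, scaled to mass $\mu_c$.
- If $c$ is frequent and $\mu_c>0$, insert a new factor, constructed next.

In the last case, two occurrences of $c$ start in the same state of the automaton, so there is a loop beginning with $c$. Realise this loop by a word $zz_0$. Here $z$ is a witness for $(c,D')$, say $z\preceq_\zeta(t,1)$ with $t\in D'$, and $z_0$ consists of the other erased blocks of the loop, if any. Choose $l$ such that $\iota=\nu(zz_0)^l$ is idempotent.

In $(zz_0)^{3l}$, erase every copy of $z$ except the $(l+1)$-st. The resulting word $w$ satisfies $w\preceq_\zeta(s,1)$, where
$$s=\iota\,t\,\nu(z_0)\,\nu(zz_0)^{l-1}\,\iota,$$
with empty factors omitted. This element is neutral and lies in $D'$. At the start of the loop, insert copies of $w$ whose masses follow a ruler scaled to total mass $\mu_c$.

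If the ruler is long enough, the inserted factor is $\preceq_{2\zeta\mu_c}(d,\mu_c)$ for some $d\in D$. When $s\in DAD$, this follows from (U) for $s$, with $d=s^\flat$. When $s\in D$, it follows by multiplying the letters.

The new word has mass $1$, and its colour word is still in $R$. Its value under $F$ is at least the right side of (2) minus $\varepsilon+\zeta$. The blocks left erased are equivalent to letters of $A_0\subseteq D$. Multiplying all the pieces shows that the new word is $2\zeta$-below $D'$, and $2\zeta$-below $D$ if no colour is exceptional. Let $\zeta$ and then $\varepsilon$ tend to $0$. ∎

*Proof of (U).* For a weighted word $x$ over $A$, let $f(x)$ be the least $\varepsilon\ge0$ such that $x\preceq_\varepsilon(d,|x|)$ for some $d\in D$. If there is none, let $f(x)=|x|$.

The function $f$ is alternating. Indeed, unfolding Definition 11 gives a fixed sequence of minima and maxima over selections. A selection can be encoded by an annotation whose letters are choice functions. The innermost quantity is $|x|$ if some pair of shadows differs, which is a regular condition. Otherwise it is a maximum of finitely many linear costs. It is therefore computed by a max-automaton.

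By Theorem 7, for each $\varepsilon>0$ there is a nested $F$ within $\varepsilon|x|$ of $f$. Then $F^*(D)\le\varepsilon$. By Lemma 15, $\limsup f(x_n)\le2\varepsilon$ whenever the $x_n$ have mass $1$ and are $\delta_n$-scattered with $\delta_n\to0$. As $\varepsilon$ is arbitrary, $f$ tends to $0$ uniformly on $\delta$-scattered words of mass $1$, as $\delta\to0$. Since $\nu(D)=A_0$, this is (U) at a level of Adam. ∎

This completes the proof of Proposition 13.

## 6 Deciding positive formulas

*Proof of Theorem 4.* Encode first-order variables by singletons, and write $\chi(C)$ as
$$Q_kX_k\cdots Q_1X_1\ \Theta .$$
Here $\Theta$ is a positive Boolean combination of MSO formulas and of atoms $\mathsf{Null}(X_c)$ and $\mathsf{Rare}(X_c)$. We view it as a game in which Eve chooses the existential sets and Adam the universal ones.

*The type of a long block.* Let $\mu$ be a morphism onto a finite semigroup $V$ for the MSO formulas in $\Theta$, as in Section 2. Build $S_0,\dots,S_k$ with $r=k$ bits, giving level $j$ to Eve exactly when $Q_j=\exists$.

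If a letter $a$ gives the bits of all variables, let $\tau(a)\in S_0$ consist of $\mu(a)$ and the bits of $X_1,\dots,X_k$. If $a$ gives only the bits of $C,X_k,\dots,X_{j+1}$, let $\tau(a)=\{\tau(a0),\tau(a1)\}\in S_j$. Choosing $X_j$ then amounts to making a selection.

The set $N\mathbb N$ is the word $(10^{N-1})^\omega$. Let $e=(\tau(1)\tau(0)^{N-1})^l$ be an idempotent power. Let $w$ be the corresponding word of $Nl$ letters over $S_k$, with unit weights. Then $(e,1)\preceq w\preceq(e,Nl)$. Put
$$s=\nu(e)\,e\,\nu(e),\qquad h=s^\flat .$$
We claim that for some $\gamma>0$ and all large $n$,
$$(h,\gamma|w^n|)\ \preceq\ w^n\ \preceq_{o(n)}\ (h,|w^n|).\tag{3}$$
For the left inequality, erase the odd-numbered copies of $w$ and the last copy, and apply (L) for $s$. For the right one, fix a ruler. Group the copies of $w$ in approximately its proportions, with one erased copy before and after each group. Each group multiplies to $e$ and, with the erased copies around it, to $s$. Now apply (U), and let the ruler be arbitrarily long.

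Cut $\mathbb N$ into consecutive blocks $B_0,B_1,\dots$, where $B_j$ carries $w^{n_02^j}$ and $n_0$ is large enough for (3).

*The abstract game.* Fix an infinite set $G\subseteq\mathbb N$, and start from the constant sequence $h,h,\dots$ From level $k$ down to level $1$, the owner of the level replaces each term by one of its elements. This produces a sequence $(m_j,b_j)_{j\in\mathbb N}$ over $S_0$. Eve wins if $\Theta$ is true under the following reading.

- MSO formulas are evaluated from the sequence $(m_j)$.
- $\mathsf{Null}(X_c)$ means that $b_j(c)=0$ for all large $j$.
- $\mathsf{Rare}(X_c)$ means that, for infinitely many pairs $i<i'$ of consecutive elements of $G$, we have $b_j(c)=0$ for all $j\in[i,i')$.

The statement that Eve wins is an MSO formula $W_h(G)$, computable from $h$.

*Case 1: $W_h(G)$ holds for every infinite $G$.* Choose $G$ with gaps tending to infinity. Eve plays the real game alongside a winning strategy for the abstract one. If $x_j$ is the current selection on $B_j$ and $s_j$ is the current abstract term, she maintains
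$$x_j\preceq_{\varepsilon_j|B_j|}(s_j,|B_j|),\qquad\text{where }\varepsilon_j\to0 .$$
This holds initially by (3). Definition 11 lets her translate her abstract moves into real ones, and Adam's real moves into abstract ones.

At the end, the block $B_j$ has image $m_j$, so the MSO formulas have the same truth values in both games. Moreover, $b_j(c)=0$ implies $|X_c\cap B_j|\le\varepsilon_j|B_j|$. So a true abstract $\mathsf{Null}$ atom gives density zero. A true abstract $\mathsf{Rare}$ atom gives arbitrarily late and arbitrarily long runs of such blocks. As the block lengths double, the lower density is then zero. By positivity, $\chi(N\mathbb N)$ holds at tolerance $0$, and hence at every tolerance.

*Case 2: $W_h(G)$ fails for some infinite $G$.* By Büchi's theorem, it fails for an infinite ultimately periodic $G$, whose gaps are at most some $g$. This is the alternating-colour idea of Kupferman, Piterman and Vardi [13]. Adam plays the real game alongside a winning abstract strategy. By (3) and Definition 11, he can maintain
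$$(s_j,\gamma|B_j|)\preceq x_j .$$

The MSO formulas again agree, and now $b_j(c)=1$ implies $|X_c\cap B_j|\ge\gamma|B_j|$. A false abstract $\mathsf{Null}$ atom therefore gives $\overline d(X_c)\ge\gamma/2$. If an abstract $\mathsf{Rare}$ atom is false, then eventually any $2g$ consecutive blocks include one with $b_j(c)=1$. Hence $\underline d(X_c)\ge\gamma2^{-2g-1}$. By positivity, $\chi(N\mathbb N)$ fails at tolerance $\gamma2^{-2g-2}$, and hence at tolerance $0$.

This proves the first assertion. Büchi's theorem decides which case holds for a given $h$. Finally, $h$ depends only on the element $\tau(0)^{N-1}$ of a finite monoid. So we can list the values of $h$ over all $N$ and test each of them. ∎

## 7 Conclusion

Propositional quality, discounting and long-run averages can be combined under arbitrary trace quantification without losing the ability to recognise the values $0$ and $1$, as long as the connectives are facial. The algorithm computes a tower of finite powerset semigroups with the operation $s\mapsto s^\flat$, and then decides finitely many ordinary MSO sentences. Its complexity is non-elementary. This is unavoidable, since the problem contains HyperLTL model checking [7].

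We have not determined the exact complexity for a fixed number of alternations. We also leave open whether perfect quality stays decidable for averages taken between two events, rather than over a whole trace.

## References

1. S. Almagor, U. Boker, O. Kupferman. Formally reasoning about quality. *Journal of the ACM* 63(3), 2016.
2. M. Bojańczyk, L. Daviaud, B. Guillon, V. Penelle, A. V. Sreejith. Undecidability of a weak version of MSO+U. *Logical Methods in Computer Science* 16(1), 2020.
3. M. Bojańczyk, P. Parys, S. Toruńczyk. The MSO+U theory of $(\mathbb N,<)$ is undecidable. *STACS*, 2016.
4. U. Boker, T. A. Henzinger, N. Mazzocchi, N. E. Saraç. Safety and liveness of quantitative properties and automata. arXiv:2307.06016.
5. P. Bouyer, N. Markey, R. M. Matteplackel. Averaging in LTL. *CONCUR*, 2014.
6. J. R. Büchi. On a decision method in restricted second order arithmetic. *Logic, Methodology and Philosophy of Science*, 1962.
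7. M. R. Clarkson, B. Finkbeiner, M. Koleini, K. K. Micinski, M. N. Rabe, C. Sánchez. Temporal logics for hyperproperties. *POST*, 2014. See also B. Finkbeiner, M. N. Rabe, C. Sánchez, Algorithms for model checking HyperLTL and HyperCTL\*, *CAV*, 2015.
8. T. Colcombet. The theory of stabilisation monoids and regular cost functions. *ICALP*, 2009.
9. T. Colcombet, L. Daviaud. Approximate comparison of functions computed by distance automata. *Theory of Computing Systems* 58(4), 2016.
10. T. Colcombet, L. Daviaud, F. Zuleger. Size-change abstraction and max-plus automata. *MFCS*, 2014.
11. A. Degorre, L. Doyen, R. Gentilini, J.-F. Raskin, S. Toruńczyk. Energy and mean-payoff games with imperfect information. *CSL*, 2010.
12. S. Graepler, B. Monmege, J.-M. Talbot. Reasoning about quality in hyperproperties. *CSL*, LIPIcs 363, article 45, 2026. Long version on arXiv.
13. O. Kupferman, N. Piterman, M. Y. Vardi. From liveness to promptness. *Formal Methods in System Design* 34(2), 2009.
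14. I. Simon. Factorization forests of finite height. *Theoretical Computer Science* 72(1), 1990.
15. R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica* 37(1), 1969.
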